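# Dynamic Pricing and Inventory Control with Fixed Ordering Costs in Any Dimension: Learning at the Bandit Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices and replenishes many products, subject to joint fixed ordering costs and lead times. Demand is an unknown function of price plus noise whose distribution is unknown and arbitrarily correlated across products. For one product without lead time, Chen, Simchi-Levi, Wang and Zhou (2022) obtained $\widetilde O(\sqrt T)$ regret by solving a dynamic program under the empirical noise distribution. We show that this planning rule can fail in high dimension, and we replace it. Our algorithm turns confidence bands for the demand curve into a policy that competes with the optimal dynamic policy, whatever its form. For linear demand with $\mathfrak d$ parameters, its regret is
$$\widetilde O\Big(L\sigma\big(\mathfrak d+\sqrt{\log N}\big)\sqrt T+B\big(\mathfrak d^2+\log N\big)\Big).$$
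Here $L$ bounds the marginal value of demand, $\sigma$ is the demand scale, $N$ is the number of discretized state-action pairs, and $B$ bounds one-time costs such as the fixed cost. Up to logarithms, the leading term is unavoidable even in problems with no inventory. The algorithm also handles nonparametric demand curves.

**Keywords:** dynamic pricing • joint replenishment • fixed ordering cost • online learning • curse of dimensionality

## 1. Introduction

A fixed ordering cost ties each pricing decision to the rest of the replenishment cycle. With one product and known demand, an $(s,S,\boldsymbol p)$ policy is optimal under standard conditions (Chen and Simchi-Levi 2004). Chen et al. (2022) learned this policy when both the demand curve and the noise distribution are unknown. They stressed that the task is one of reinforcement learning, which they regarded as considerably harder than bandit learning.

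Their result reflects this difficulty in two ways. First, their bound multiplies $\sqrt T$ by the longest cycle length to the power $7/2$. Second, their proof needs the empirical noise distribution to approach the true one at rate $n^{-1/2}$ in Wasserstein distance. With $m\ge3$ products, that rate is only $n^{-1/m}$ in general (Fournier and Guillin 2015). Yet fixed costs typically arise because many products share a truck or a production run.

This paper asks whether such systems are really harder to learn than bandits. For a broad class of them, the answer is no, up to logarithms and a lower-order term.

### 1.1. Main Results and Contributions

**1.1.1. Learning at the Bandit Rate.** Theorem 1 applies to any Lipschitz inventory system in which one stock position can imitate another at bounded cost. Its regret bound has three parts: the total width of the demand confidence bands, a sampling term of order $\sqrt{T\log N}$, and a lower-order term containing the one-time costs. The description length of a band is added to $\log N$. We assume no concavity, noise density, independence across products, or structure of the optimal policy. Theorem 2 matches the leading term for linear demand.

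**1.1.2. Many Products, Lead Times, and Nonparametric Demand.** For joint replenishment of $m$ products with lead times up to $\tau$, we have $\log N=\widetilde O(m(\tau+1))$. Linear demand then gives $\widetilde O(\sqrt T)$ regret with polynomial dependence on $m$ and $\tau$. To our knowledge, this is the first such guarantee for joint pricing and replenishment. For the model of Chen et al. (2022), it removes the density assumption and makes the leading term linear in the cycle length and the fixed cost. Corollary 1 also covers nonparametric demand curves, which they left open.

**1.1.3. Planning Without Overfitting.** The same noise sample is used at every state, so an empirical value function can memorize it. Proposition 1 shows that the resulting policy can lose a constant amount per period.

We instead read the sample sequentially and let the value function fall only slowly. Its changes are estimated on dyadic windows of later observations. A correction term then cancels the variance of these estimates, and each state selects the iterate on which to act. With $n$ observations, this supports a planning horizon that is nearly linear in $n$. That is why $B$ does not multiply $\sqrt T$.

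### 1.2. Literature Review

**1.2.1. Literature on Pricing and Inventory with Demand Learning.** The closest work is Chen et al. (2022). We take from it the optimistic treatment of the demand curve, infrequent updates, and the use of residuals only from periods with narrow confidence bands.

Chen et al. (2019, 2024) study one product without a fixed cost. Keskin et al. (2021) price many products without inventory, and Xu et al. (2025) combine a single price with a per-period allocation problem. Yuan et al. (2021) and Agrawal and Jia (2022) learn $(s,S)$ and base-stock policies without pricing.

**1.2.2. Literature on Control with Exogenous Noise.** Wan et al. (2024) obtain episodic regret bounds for finitely supported noise, in terms of an effective dimension that can be as large as the support. Wang et al. (2025) estimate robust value functions at dimension-free rates for a fixed discount factor. Kakade et al. (2020) learn an unknown drift under Gaussian noise. Here there are no episodes, the noise law is arbitrary, and the noise is seen only through estimated residuals.

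**1.2.3. Literature on Sampled Value Iteration.** We borrow four ideas:

- monotone variance-reduced iteration with error halving (Sidford et al. 2018);
- truncation of each update (Jin et al. 2024);
- summation of variances along trajectories (Azar et al. 2013);
- discounting as a proxy for average reward (Wei et al. 2020).

The sample bound of Jin et al. (2024) has a term quadratic in the planning horizon, and that of Lee et al. (2025) is quadratic in the span of the value function. Either would put $B$ in front of $\sqrt T$. Li et al. (2024) avoid the quadratic term by using independent samples at different states, which are unavailable here. Our new ingredient is the combination of dyadic windows, variance correction, and state-dependent choice of iterate.

## 2. Problem Formulation

In period $t=1,\dots,T$, the firm observes a state $x_t$ in a Borel subset $\mathcal X$ of a Euclidean space. It selects an action $a_t=(u_t,p_t)$ from a finite set $\mathcal A$, where $u_t$ is a supply decision and $p_t$ is a price vector. It then observes the demand
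$$d_t=D_0(p_t)+\beta_t\in\mathbb R^m,$$
earns $r(x_t,a_t,d_t)$, and moves to $x_{t+1}=f(x_t,a_t,d_t)$.

The noises $\beta_t$ are i.i.d. with law $\mu_0$. Both $D_0$ and $\mu_0$ are unknown. The measurable maps $r$ and $f$ are known. They are defined for all $d\in\mathbb R^m$, by clipping $d$ to its known range if necessary. Vector norms are Euclidean and matrix norms are operator norms.

### 2.1. The Optimal Policy and Regret

Let $V_j^*(x)$ be the largest expected profit over $j$ periods from state $x$ when $D_0$ and $\mu_0$ are known. Thus $V_0^*=0$ and
$$V^*_{j+1}(x)=\max_{a=(u,p)}\mathbb E\big[r(x,a,d)+V_j^*(f(x,a,d))\big],\qquad d=D_0(p)+\beta .$$
The regret of a learning policy is
$$\mathrm{Reg}(T)=V_T^*(x_1)-\mathbb E\sum_{t=1}^T r(x_t,a_t,d_t).$$

### 2.2. Assumptions and Discussion

The firm knows a continuous pseudometric $\rho$ on $\mathcal X$ and positive constants $B,L,\sigma$ with the following properties.

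**(A1)** We have $\rho\le B$ and, after adding a constant to profits, $0\le r\le B$. Every state is within distance $B/T$ of a finite set $\mathcal X_0\subseteq\mathcal X$. Write $N=|\mathcal X_0||\mathcal A|$.

**(A2)** For all states $x,y$ and each action $a$, a known measurable rule gives an action $a'$ with the same price such that, for all $d$,
$$r(y,a,d)-r(x,a',d)+\rho\big(f(y,a,d),f(x,a',d)\big)\le\rho(x,y).$$
We say that $a'$ *imitates* $(y,a)$ at $x$.

**(A3)** We have $\|\beta\|\le\sigma$ almost surely, and for all $x,a,d,d'$,
$$|r(x,a,d)-r(x,a,d')|+\rho\big(f(x,a,d),f(x,a,d')\big)\le L\|d-d'\|.$$

Thus $\rho(x,y)$ bounds the cost of starting at $x$ rather than $y$, and $L$ bounds the present and future effect of one unit of demand. No continuity in the action is required, so fixed costs are allowed.

Before each period $t$, an estimator computes from the history a *band* $(\widehat D_t,\Delta_t)$. It consists of an estimated demand curve and a nonnegative width for each price. We assume the following for known $\Gamma,K,M$, however prices are chosen.

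**(B1)** With probability at least $1-1/T$, every band is *valid*, meaning that $\|\widehat D_t(p)-D_0(p)\|\le\Delta_t(p)$ for all $p$.

**(B2)** On every sample path, $\sum_t\Delta_t(p_t)\le\Gamma$ and the band changes at most $K$ times.

**(B3)** Every band belongs to a fixed family with at most $e^M$ members.

The next two lemmas verify these assumptions and are proved in the appendix.

**2.2.1. Joint Replenishment with Lead Times.** Prices lie in $[0,1]^m$ and demands in $[\underline d,\bar d]^m$, with $\underline d>0$. The curve $D_0$ is Hölder continuous with known constants. Product $i$ has lead time $\tau_i\le\tau$ and unit cost $c_i\in[0,c]$. Its holding and backlogging cost $h_i$ is $\bar b$-Lipschitz on $\mathbb R$ and $\bar h$-Lipschitz on $[0,\infty)$, where $\bar h\le\bar b$.

Fix $\underline s\le0\le\bar S$. In each period, the firm chooses a set $I$ of products and orders each $i\in I$ up to an inventory position $u_i\in[\underline s,\bar S]$. It pays a fixed cost $k(I)$, where $k$ is any nondecreasing set function with $k(\emptyset)=0$ and $k\le\bar k$. Any other product whose position is below $\underline s$ is raised to $\underline s$ by a backup supplier, with the same lead time and a unit surcharge $c_e$. Define
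$$L_0=1+c+c_e+\frac{\bar h\bar S+\bar b\,(|\underline s|+(\tau+1)\bar d)}{\underline d}.$$

**Lemma 1.** *Up to an $O(B)$ change in regret, this model satisfies (A1)–(A3) with $\sigma=\sqrt m\,\bar d$ and*
$$L=O(\sqrt m\,L_0),\qquad B=O\big(\bar k+mL_0(\bar S+|\underline s|+(\tau+1)\bar d)\big),\qquad \log N=\widetilde O(m(\tau+1)).$$
*Without a backup supplier, the regret bound for $c_e=\bar b+\bar k/\underline d$ can still be attained against all policies that keep post-order positions in $[\underline s,\bar S]$.*

With a backup supplier, $L$ does not depend on the fixed cost. The length $\bar S/\underline d$ of a cycle enters $L$ only through $\bar h\bar S/\underline d$, the cost of holding one unit for that long. The model of Chen et al. (2022) has $m=1$, $\tau=0$, and no backup supplier.

**2.2.2. Linear and Locally Linear Models.** Partition the prices into $J$ cells. Let $\Phi(p)\in\mathbb R^{m\times\mathfrak d}$ be known features with $\|\Phi(p)\|\le1$. Suppose that $\mathbb E\beta=0$ and that each cell has a vector $\theta$ with $\|D_0(p)-\Phi(p)\theta\|\le\chi$ on that cell. Enlarging $\sigma$ if necessary, assume $\|\theta\|\le\sigma$. The linear model has $J=1$ and $\chi=0$.

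**Lemma 2.** *Ridge regression yields bands satisfying (B1)–(B3) with*
$$\Gamma=\widetilde O\big(\sigma\mathfrak d\sqrt{JT}+\chi\sqrt{\mathfrak d}\,T\big),\qquad K=\widetilde O(J\mathfrak d),\qquad M=\widetilde O(J\mathfrak d^2).$$

## 3. The Proposed Algorithm

Section 3.1 selects the noise sample. Sections 3.2 and 3.3 describe one round of planning, and Section 3.4 assembles the algorithm. Set
$$\kappa=\lceil\log_2(4T)\rceil,\qquad \ell=M+\ln(2N\kappa^2T^2),\qquad \alpha=\frac1{256\kappa}.$$

There is one *phase* for each $n=2^q$ with $2^{16}\kappa^2\ell\le n<T/(4\kappa)$. It consists of the periods $4\kappa n<t\le\min\{8\kappa n,T\}$ and uses the parameters
$$H=\frac{n}{2^{16}\kappa^2\ell},\qquad\gamma=1-\frac1H,\qquad\epsilon=L\sigma\sqrt{\frac{2\ell}{n}}+\frac{2L\Gamma}{n}.\tag{1}$$
There are at most $\kappa$ phases. In each of them, $q+1\le\kappa$ and $1\le H\le T$.

### 3.1. Selection of Residuals

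In phase $n$, call period $t$ *accurate* if $\Delta_t(p_t)\le\Gamma/(2\kappa n)$. By (B2), at least $2\kappa n$ of the first $4\kappa n$ periods are accurate. List the residuals $d_t-\widehat D_t(p_t)$ of the first $2\kappa n$ accurate periods in chronological order. Split the list into $\kappa$ consecutive blocks of length $2n$.

### 3.2. Value Iteration with a Speed Limit

Let $\mathcal V$ be the set of functions on $\mathcal X$ that are 1-Lipschitz for $\rho$. Fix a band $(D,\Delta)$. For $z=(x,a)$ with price $p$, a noise value $\xi$, and a bounded measurable $V$, define
$$x'(z,\xi)=f(x,a,D(p)+\xi),$$
$$G_V(z,\xi)=r(x,a,D(p)+\xi)+\min\{L\Delta(p),2B\}+\gamma V(x'(z,\xi)),$$
$$QV(z)=\mathbb E\,G_V(z,\beta),\qquad \mathcal TV(x)=\max_aQV(x,a).$$
The firm can evaluate $G_V$ but must estimate $QV$.

A *round* receives a function $V_0\in\mathcal V$, a radius $R>0$, and one block of residuals, relabeled $\xi_{1-n},\dots,\xi_n$. It sets
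$$\lambda=\frac{4R}{n},\qquad\eta_i=\frac{\alpha}{\lambda2^i},\qquad\omega=\epsilon+\frac{\kappa\lambda\ell}{\alpha},$$
and $V_j=V_0$ for $j<0$. At step $j=1,\dots,n$, for $i=0,\dots,q-1$, let
$$U_{j,i}=V_{j-2^{i+1}}-V_{j-2^i},\qquad Y_{j,i}(z,\xi)=U_{j,i}(x)-U_{j,i}(x'(z,\xi)).$$
Since $V_{j-1}=V_0-\sum_iU_{j,i}$, we have
$$QV_{j-1}(z)=QV_0(z)+\gamma\sum_{i=0}^{q-1}\big(\mathbb E\,Y_{j,i}(z,\beta)-U_{j,i}(x)\big).\tag{2}$$
Here and below, $\beta$ denotes a fresh draw from $\mu_0$.

The function $U_{j,i}$ was computed before the latest $2^i$ residuals were read. We use those residuals to estimate its term in (2), with a quadratic bonus:
$$\overline Q_j(z)=\frac1n\sum_{l=1-n}^{0}G_{V_0}(z,\xi_l)+\gamma\sum_{i=0}^{q-1}\Bigg[\frac1{2^i}\sum_{l=j-2^i+1}^{j}\big(Y_{j,i}+\eta_iY_{j,i}^2\big)(z,\xi_l)-U_{j,i}(x)\Bigg]+\omega.\tag{3}$$
The value function moves down toward this estimate by at most $\lambda$:
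$$V_j(x)=\max\Big\{V_{j-1}(x)-\lambda,\ \min\Big\{V_{j-1}(x),\ \min_{y\in\mathcal X_0}\big[\max_a\overline Q_j(y,a)+\rho(x,y)\big]\Big\}\Big\}.\tag{4}$$

### 3.3. Extraction of a Policy

Let $C_0=0$. For $1\le j\le n$, define the correction
$$C_j=\sum_{i=0}^{q-1}\Big[4\eta_iU_{j,i}^2+8\alpha\big(V_{j-1}-V_{j-2^{i+1}}\big)\Big].\tag{5}$$
Put $F_j=V_j+C_j$ and
$$\Psi(x)=\max_{y\in\mathcal X_0,\ 1\le j\le n}\Big\{F_j(y)-\frac{\lambda(n-j)}2-\rho(x,y)\Big\}.\tag{6}$$

At state $x$, take a maximizer $(y,j)$ in (6) and an action $a$ that maximizes $\overline Q_j(y,\cdot)$, breaking ties in a fixed order. Let $\pi(x)$ be the action that imitates $(y,a)$ at $x$. The round returns $V_n$, $\Psi$ and $\pi$.

### 3.4. The Algorithm

**Algorithm 1** (Pricing and Replenishment by Speed-Limited Value Iteration)

1. Before the first phase, act arbitrarily.
2. At the start of each phase, form the $\kappa$ blocks of Section 3.1.
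3. At the start of each phase, and whenever the band changes within it, plan with the current band:
   - Set $V\equiv3HB$ and $R=3HB$.
   - For each block in order, run a round with $V_0=V$ and radius $R$. Then set $V\leftarrow V_n$ and $R\leftarrow R/2+4H\epsilon+6B$.
   - Keep the policy $\pi$ of the last round.
4. In each period of the phase, take the action $a_t=\pi(x_t)$.

The algorithm plans at most $K+\kappa$ times. Each plan uses a number of evaluations of $r$, $f$ and $\rho$ that is polynomial in $N$ and $T$.

### 3.5. Regret Convergence

**Theorem 1.** *Under (A1)–(A3) and (B1)–(B3), Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le O\Big(\kappa^2L\Gamma+L\sigma\sqrt{\kappa\ell T}+B\big(K+\kappa^4\ell\big)\Big),$$
*where the hidden constant is universal.*

**Corollary 1.** *Assume (A1)–(A3) and $\mathbb E\beta=0$.*

*(a) For the linear model of Section 2.2.2,*
$$\mathrm{Reg}(T)=\widetilde O\Big(L\sigma\big(\mathfrak d+\sqrt{\log N}\big)\sqrt T+B\big(\mathfrak d^2+\log N\big)\Big).$$

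*(b) Let $D_0$ lie in a known Hölder ball of smoothness $\nu>0$ on $[0,1]^m$. Then*
$$\mathrm{Reg}(T)=\widetilde O\Big(L\,T^{\frac{\nu+m}{2\nu+m}}+L\sqrt{T\log N}+B\big(T^{\frac m{2\nu+m}}+\log N\big)\Big),$$
*with constants depending on $m$, $\nu$, $\sigma$ and the radius of the ball.*

*Proof.* Apply Theorem 1 and Lemma 2. For (b), use $J\asymp T^{m/(2\nu+m)}$ equal cubes and Taylor polynomials on each, so that $\chi=O(J^{-\nu/m})$. ∎

For one product, the exponent in (b) is the optimal exponent for pricing without inventory (Wang et al. 2021).

## 4. Regret Analysis

Section 4.1 bounds the error of $\overline Q_j$ by a constant plus a variance term. Section 4.2 shows that the correction $C_j$ cancels that term. Section 4.3 proves Theorem 1.

### 4.1. Upper Bounds for Estimation Errors

**Lemma 3.** *On every sample path, each round satisfies:*

1. *$V_j\in\mathcal V$, $\Psi\in\mathcal V$, and $0\le V_{j-1}-V_j\le\lambda$;*
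2. *$U_{j,i}$ is 2-Lipschitz and $0\le U_{j,i}\le\lambda2^i$;*
3. *$F_j$ is 2-Lipschitz, $|C_j-C_{j-1}|\le\lambda/16$, and $|C_n|\le R/4$.*

*Proof.* The class $\mathcal V$ is closed under finite maxima, finite minima and addition of constants. Property 1 therefore follows from (4) and (6), and it implies Property 2.

Formula (5) also gives $C_0=0$. When $j$ increases by one, both $U_{j,i}$ and $V_{j-1}-V_{j-2^{i+1}}$ change by at most $\lambda$. Each summand of (5) thus changes by at most $8\alpha\lambda+8\alpha\lambda$. Hence $|C_j-C_{j-1}|\le16\alpha q\lambda\le\lambda/16$, and $|C_n|\le n\lambda/16=R/4$. Each summand is also $32\alpha$-Lipschitz, and $32\alpha q\le1$. ∎

Define the variance term
$$\Sigma_j(z)=2\gamma\sum_{i=0}^{q-1}\eta_i\,\mathbb E\,Y_{j,i}(z,\beta)^2 .$$

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-2/T$ on which all bands are valid and every step of every round satisfies*
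$$QV_{j-1}(z)\le\overline Q_j(z)\le QV_{j-1}(z)+\Sigma_j(z)+2\omega\qquad\text{for all }z\in\mathcal X_0\times\mathcal A.\tag{7}$$

*Proof.* Fix a phase and a member of the family in (B3). Consider the plan computed from that fixed band and the actual residuals. Write $\beta_{(l)}$ for the true noise in the period that produced $\xi_l$.

Whether a period is accurate is decided before its noise is drawn. Consequently, given the history through any selected period, the true noises of the later selected periods are i.i.d. with law $\mu_0$. The function $V_0$ depends only on earlier blocks. The function $U_{j,i}$ is zero if $j-2^i\le0$, and otherwise depends only on residuals up to index $j-2^i$. Thus, after each $\xi_l$ is replaced by $\beta_{(l)}$, every average in (3) is conditionally an average of i.i.d. terms.

By (A3), $G_{V_0}(z,\cdot)$ is $L$-Lipschitz. Hoeffding's inequality bounds each one-sided deviation of the first average by $L\sigma\sqrt{2\ell/n}$, except with probability $e^{-\ell}$.

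For the $i$th window, write $Y=Y_{j,i}(z,\beta)$ and $v=\eta_iY$. Then $|v|\le\alpha\le1/256$, so
$$e^{-v-v^2}\le1-v,\qquad e^{v+v^2}\le1+v+2v^2 .$$
Take expectations, use $1+w\le e^w$, and apply Markov's inequality to the product over the window. Since $2^i\eta_i=\alpha/\lambda$, each of the following inequalities fails with probability at most $e^{-\ell}$:
$$\mathbb EY-\frac{\lambda\ell}\alpha\le\frac1{2^i}\sum_l\big(Y_{j,i}+\eta_iY_{j,i}^2\big)(z,\beta_{(l)})\le\mathbb EY+2\eta_i\mathbb EY^2+\frac{\lambda\ell}\alpha .$$

Take a union bound over at most $\kappa$ phases, $e^M$ bands, $\kappa n\le T$ steps, $\kappa$ averages, $N$ pairs $z$, and two sides. The total failure probability is at most $1/T$. This covers the bands actually used, although they depend on the data. Let $\mathcal E$ be the intersection of the success event with the event in (B1).

On $\mathcal E$, we have $\|\xi_l-\beta_{(l)}\|\le\Gamma/(2\kappa n)$. The function $Y_{j,i}+\eta_iY_{j,i}^2$ is Lipschitz in the noise with constant $2L(1+2\alpha)\le3L$. Restoring the residuals therefore changes (3) by at most
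$$(3q+1)L\cdot\frac{\Gamma}{2\kappa n}\le\frac{2L\Gamma}n .$$
The errors other than $\Sigma_j$ total at most $\omega$. Comparing (3) with (2) gives (7). ∎

### 4.2. Stability Results Through DP Recursions

**4.2.1. Properties of $Q$ and $\mathcal T$.**

**Lemma 5.** *Let $V\in\mathcal V$.*

1. *If $a'$ imitates $(y,a)$ at $x$, then $QV(x,a')\ge QV(y,a)-\rho(x,y)$. In particular, $\mathcal TV\in\mathcal V$.*
2. *$\mathcal T$ has a unique fixed point $W\in\mathcal V$, and $W\ge0$. If $\mathcal TV\le V$, then $W\le V$. If $\mathcal TV\ge V-\zeta$ for a constant $\zeta$, then $V\le W+H\zeta$.*
3. *If the band is valid and $d=D_0(p)+\beta$, then*
$$0\le QV(x,a)-\mathbb E\big[r(x,a,d)+\gamma V(f(x,a,d))\big]\le2L\Delta(p).$$

*Proof.* Property 1 follows from (A2), because $a$ and $a'$ have the same price. Property 2 follows by iterating $\mathcal T$, which is monotone and satisfies $\mathcal T(V+w)=\mathcal TV+\gamma w$ for constants $w$.

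For Property 3, the map $d\mapsto r(x,a,d)+\gamma V(f(x,a,d))$ is $L$-Lipschitz and has oscillation at most $2B$. Replacing $D_0(p)$ by $D(p)$ changes it by at most the bonus $\min\{L\Delta(p),2B\}$. ∎

For the rest of Section 4.2, fix a round in which (7) holds and
$$\mathcal TV_0\le V_0\le W+R.\tag{8}$$

**Lemma 6.** *For all $j\le n$, we have $\mathcal TV_j\le V_j$, and hence $W\le V_j$.*

*Proof.* Suppose the claim holds for $j-1$. By (7) and because $\mathcal TV_{j-1}\in\mathcal V$, every $y\in\mathcal X_0$ satisfies
$$\max_a\overline Q_j(y,a)+\rho(x,y)\ge\mathcal TV_{j-1}(y)+\rho(x,y)\ge\mathcal TV_{j-1}(x).$$
So (4) gives $V_j\ge\min\{V_{j-1},\mathcal TV_{j-1}\}=\mathcal TV_{j-1}\ge\mathcal TV_j$. ∎

**4.2.2. Cancellation of the Variance Term.** The next lemma is the main step. Wherever the speed limit does not bind, $F_j$ satisfies a Bellman inequality under the true noise law, with no variance term.

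**Lemma 7.** *Let $y\in\mathcal X_0$ and $1\le j\le n$ satisfy $V_j(y)>V_{j-1}(y)-\lambda$. If $a$ maximizes $\overline Q_j(y,\cdot)$, then*
$$QF_j(y,a)\ge F_j(y)-3\lambda-4\omega .$$

*Proof.* Put $z=(y,a)$ and $y'=x'(z,\beta)$. For a bounded function $\phi$, define its drift
$$\mathcal L\phi=\gamma\,\mathbb E\phi(y')-\phi(y).$$
This map is linear, and
$$Q(V+\phi)(z)-(V+\phi)(y)=QV(z)-V(y)+\mathcal L\phi.\tag{9}$$

For $0\le i\le q$, let $\delta_i=V_{j-2^i}(y)-QV_{j-2^i}(z)$. Lemma 6 shows that $\delta_i\ge0$. By (9),
$$\mathcal LU_{j,i}=\delta_i-\delta_{i+1},\qquad\mathcal L\big(V_{j-1}-V_{j-2^{i+1}}\big)=\delta_{i+1}-\delta_0.\tag{10}$$

Write $U=U_{j,i}$ and $Y=U(y)-U(y')$. Expanding the square gives
$$\mathcal L(U^2)=\gamma\,\mathbb EY^2+2U(y)\,\mathcal LU+(1-\gamma)U(y)^2 .$$
Because $\mathcal LU\ge-\delta_{i+1}$ and $0\le\eta_iU(y)\le\alpha$, it follows that
$$\mathcal L(4\eta_iU^2)\ge4\gamma\eta_i\,\mathbb EY^2-8\alpha\delta_{i+1}.$$
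Add $8\alpha$ times the second identity in (10). The terms in $\delta_{i+1}$ cancel. Summing over $i$ yields
$$\mathcal LC_j\ge2\Sigma_j(z)-8\alpha q\,\delta_0\ge2\Sigma_j(z)-\delta_0.\tag{11}$$

The hypothesis and (4) imply $\overline Q_j(z)>V_{j-1}(y)-\lambda$. By (7), $\delta_0\le\lambda+\Sigma_j(z)+2\omega$. Combining this with (9) and (11),
$$Q(V_{j-1}+C_j)(z)-(V_{j-1}+C_j)(y)\ge2\Sigma_j(z)-2\delta_0\ge-2\lambda-4\omega .$$
Finally, $F_j\le V_{j-1}+C_j\le F_j+\lambda$, so passing to $F_j$ loses at most another $\lambda$. ∎

**4.2.3. Properties of the Extracted Policy.** The penalty $\lambda(n-j)/2$ in (6) makes every state select a pair to which Lemma 7 applies. Put $\zeta=3\lambda+4\omega+3B/T$. Since $H\lambda=4R/(2^{16}\kappa^2\ell)$ and $\omega=\epsilon+256\kappa^2\ell\lambda$, we have
$$H\zeta\le R/8+4H\epsilon+3B.\tag{12}$$

**Lemma 8.** *For every $x\in\mathcal X$:*

1. *$Q\Psi(x,\pi(x))\ge\Psi(x)-\zeta$;*
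2. *$\Psi(x)\ge W(x)-R/4-3B/T$;*
3. *$V_n(x)\le W(x)+R/2+4H\epsilon+6B$.*

*Proof.* Evaluate (6) at a nearest point of $\mathcal X_0$. Since $F_j$ is 2-Lipschitz,
$$\Psi\ge F_j-\lambda(n-j)/2-3B/T\quad\text{on }\mathcal X,\qquad1\le j\le n.\tag{13}$$
Taking $j=n$ gives
$$\Psi\ge V_n-R/4-3B/T,\tag{14}$$
and Property 2 follows from Lemma 6.

Let $(y,j)$ and $a$ be the choices that define $\pi(x)$. For $0\le l\le n$, put $\varphi(l)=F_l(y)-\lambda(n-l)/2$. By (8) and Lemmas 3 and 6,
$$\varphi(0)=V_0(y)-2R\le W(y)-R<W(y)-R/4\le\varphi(n).$$
Thus $j$ maximizes $\varphi$ over all of $\{0,\dots,n\}$. If $V_j(y)=V_{j-1}(y)-\lambda$, then
$$\varphi(j-1)-\varphi(j)\ge\lambda-\lambda/16-\lambda/2>0,$$
a contradiction. So Lemma 7 applies to $(y,j)$. Using Lemma 5, then (13), then Lemma 7,
$$\begin{aligned}Q\Psi(x,\pi(x))&\ge Q\Psi(y,a)-\rho(x,y)\\&\ge QF_j(y,a)-\lambda(n-j)/2-3B/T-\rho(x,y)\\&\ge\Psi(x)-\zeta .\end{aligned}$$

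This proves Property 1. It implies $\mathcal T\Psi\ge\Psi-\zeta$, so $\Psi\le W+H\zeta$ by Lemma 5. Together with (12) and (14), this gives Property 3. ∎

### 4.3. Putting It Together

*Proof of Theorem 1.* We first work on $\mathcal E$ and fix one plan of Algorithm 1.

*The radius shrinks.* The first round satisfies (8), because profit plus bonus lies in $[0,3B]$. By Lemmas 6 and 8, so does every later round. Since $2^{\kappa-1}\ge2T\ge2H$, the radius of the last round satisfies
$$R\le\frac{3HB}{2^{\kappa-1}}+8H\epsilon+12B\le14B+8H\epsilon.\tag{15}$$
From now on, $R,\zeta,\Psi,\pi$ refer to that round.

*The plan is optimistic.* Let $g=\sup W/H$, so that $W\le\gamma W+g$. By Property 3 of Lemma 5, under the true demand,
$$\max_a\mathbb E\big[r(x,a,d)+W(f(x,a,d))\big]\le\mathcal TW(x)+g=W(x)+g .$$
Induction on $j$ gives $V_j^*\le W-\inf W+jg$. Hence $g^*:=V_T^*(x_1)/T\le g+B/T$. Since $W\ge Hg-B$ and $H\le T$, Property 2 of Lemma 8 yields
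$$\frac{\inf\Psi}{H}\ge g^*-\frac{5B+R/4}{H}.\tag{16}$$

*The loss per period is small.* Let $\Psi_t$ be the function $\Psi$ of the plan in force in period $t$, with $\Psi_t=0$ before the first phase. Let $\mathbb E_t$ denote expectation given the history before $d_t$, and define
$$Z_t=g^*-\mathbb E_t\big[r(x_t,a_t,d_t)+\Psi_t(x_{t+1})-\Psi_t(x_t)\big].$$
On every path, $Z_t\le2B$. On $\mathcal E$ and within a phase, Lemmas 5 and 8 give
$$\Psi_t(x_t)-\zeta\le2L\Delta_t(p_t)+\mathbb E_t\big[r(x_t,a_t,d_t)+\Psi_t(x_{t+1})\big]-\frac{\inf\Psi_t}{H}.$$
Substituting (12), (15) and (16), we obtain
$$Z_t\le2L\Delta_t(p_t)+\frac{14B}{H}+7\epsilon.\tag{17}$$

*Summation.* By the definition of $Z_t$,
$$\mathrm{Reg}(T)=\mathbb E\sum_tZ_t+\mathbb E\sum_t\big(\Psi_t(x_{t+1})-\Psi_t(x_t)\big).$$
The second sum telescopes within each plan, so it is at most $B(K+\kappa)$.

In the first sum, the complement of $\mathcal E$ contributes at most $4B$. The $O(\kappa^3\ell)$ periods before the first phase contribute $O(B\kappa^3\ell)$. The widths in (17) contribute at most $2L\Gamma$. By (1), the other terms of (17) contribute at most
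$$4\kappa n\Big(\frac{14B}H+7\epsilon\Big)=O\big(B\kappa^3\ell+L\sigma\kappa\sqrt{n\ell}+\kappa L\Gamma\big)$$
in phase $n$. There are at most $\kappa$ phases, and $n$ runs over powers of two below $T/(4\kappa)$. Adding these bounds proves the theorem. ∎

## 5. Lower Bounds

### 5.1. Optimality of the Leading Term

Standard hypercube arguments show that the leading term of Corollary 1(a) is needed even when there is only one state.

**Theorem 2.** *Let $\mathfrak d\le w\le T$ and $\mathfrak d\le\sqrt T$, with $\mathfrak d,w$ positive integers. Every learning algorithm has regret at least $(\mathfrak d+\sqrt w)\sqrt T/32$ on some linear instance with one state, at most $\mathfrak d$ parameters, $N\le2^w$, $L=\sigma=1$ and $B=4$.*

*Proof.* We use two families of instances, each indexed by a sign vector $v$.

*Unknown curve.* Let $m=1$, $p,v\in\{\pm1\}^{\mathfrak d}$, $\Phi(p)=p^\top/\sqrt{\mathfrak d}$, and $D_0(p)=\langle p,v\rangle/(8\sqrt T)$. The noise has density $\cos^2(\pi b/2)$ for $b\in[-1,1]$. Profit is $2$ plus the demand clipped to $[-2,2]$. Each coordinate with $p_i\ne v_i$ costs $1/(4\sqrt T)$ per period.

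The derivative of the square root of this density has squared $L^2$ norm $\pi^2/4$. A shift by $\delta$ therefore has Hellinger affinity at least $1-\pi^2\delta^2/8$. Flipping one sign of $v$ gives affinity at least $1-1/(10T)$ per period.

*Unknown noise.* Let $D_0=0$, $v\in\{\pm1\}^w$, and $\delta=\sqrt{w/T}/4$. Index the unit coordinate vectors of $\mathbb R^{2w}$ as $e_{i,s}$, with $i\le w$ and $s=\pm1$. Give each of $\pm e_{i,s}$ probability $(1+\delta sv_i)/(4w)$. The action $u\in\{\pm1\}^w$ earns
$$\big(1-\operatorname{dist}(d,\{\pm e_{i,u_i}:i\le w\})\big)^+ .$$
Each coordinate with $u_i\ne v_i$ costs $\delta/w$ per period. Flipping one sign gives affinity at least $1-\delta^2/w\ge1-1/(10T)$ per period.

In both families, the laws of the history under neighboring sign vectors have affinity at least $0.9$. Their total variation distance is thus below $1/2$. For uniformly random $v$, each coordinate is wrong in each period with probability at least $1/4$. The average regrets are at least $\mathfrak d\sqrt T/16$ and $\sqrt{wT}/16$, respectively. Take the larger. ∎

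Rescaling demand and profit multiplies this bound by $L\sigma$.

### 5.2. Failure of the Empirical Dynamic Program

**Proposition 1.** *For each $n\ge2$, there is a system satisfying (A1)–(A3), with $m=O(\log n)$, $L=B=1$ and known $D_0$, that has the following property. Let $\widehat\pi$ be any stationary deterministic policy that maximizes long-run average profit from every state under the empirical law of $n$ exact noise samples. With probability at least $3/4$, $\widehat\pi$ loses $1/2$ in each of its first $n$ periods, whereas doing nothing loses nothing.*

*Proof.* Let demand be uniform on $\{0,1\}^m$, with $m=\lceil\log_2(4n^2)\rceil$. The state is $(x,v)\in[0,1]^m\times[0,1]$, with the sup-norm metric, and it starts at $(0,0)$. Think of one customized item with specification $x$, whose best offer so far is $v$. With demand clipped to $[0,1]^m$, there are two actions:

- *Keep* earns $0$ and leads to $(x,\max\{v,1-\|x-d\|_\infty\})$.
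- *Replace* earns $v-1/2$ and leads to $(d,0)$.

Assumptions (A1)–(A3) hold with $a'=a$ and $\sigma=\sqrt m/2$.

Under the empirical law, replacing and then waiting for a match earns a positive average profit from every state. Consider a state $(x,0)$ whose specification is a corner outside the sample. Under the empirical law, *Keep* leaves this state unchanged forever and earns zero. So $\widehat\pi$ replaces there.

With probability at least $1-n^2/2^m\ge3/4$, neither the initial specification nor any of the next $n-1$ demands is in the sample. The policy then replaces in every period. ∎

On this system, $\log N=O(m\log T)$, so Algorithm 1 has regret $\widetilde O(m\sqrt T)$.

## 6. Conclusion and Future Research

Under (A1)–(A3), joint pricing and replenishment can be learned at the rate of a problem without inventory. The size of the state space enters the regret logarithmically, and the cost of a bad starting position enters only a lower-order term.

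The result has four limits. Demand must be observed, so censoring is not covered. The guarantee is statistical: $N$ is exponential in the number of products, as it is for dynamic programming with known demand, and our constants are too large for direct use. Theorem 2 shows optimality over the whole class rather than for each replenishment system. Finally, we have not determined the best lower-order term, or whether the fixed cost can be removed from $L$ when there is no backup supplier.

## Appendix. Proofs of Lemmas 1 and 2

### A.1. Proof of Lemma 1

*State and profit.* For $0\le j\le\tau_i$, let $x_{i,j}$ be the net stock of product $i$ plus the orders due within $j$ periods. Thus $x_{i,\tau_i}$ is its inventory position. Put $u_i=\underline s$ for $i\notin I$. After ordering, $y_{i,\tau_i}=\max\{x_{i,\tau_i},u_i\}$ and $y_{i,j}=x_{i,j}$ for $j<\tau_i$. The next state is
$$x'_{i,j}=y_{i,\min\{j+1,\tau_i\}}-d_i .$$
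We take $\mathcal X$ to be the box $\underline s-(\tau_i-j+1)\bar d\le x_{i,j}\le\bar S$, which is invariant.

The backup quantity is $e_i=(\underline s-x_{i,\tau_i})^+$ for $i\notin I$ and zero otherwise. Profit is
$$\sum_i\big[(p_i-c_i)d_i-h_i(y_{i,0}-d_i)-c_ee_i\big]-k(I).$$
Charging unit costs on demand rather than on purchases changes total profit by an $O(B)$ boundary term.

*The metric.* Run two copies of the system from $x$ and $\tilde x$ with the same actions and demands. Let $\rho(x,\tilde x)$ be the supremum, over all such sequences, of the sum of the absolute differences in their one-period profits. This is a pseudometric, and it satisfies (A2) with $a'=a$. We claim that
$$\rho(x,\tilde x)\le O(L_0)\sum_i\delta_i,\qquad\text{where }\delta_i=\max_j|x_{i,j}-\tilde x_{i,j}|.\tag{18}$$

By the triangle inequality along a segment, we may assume $\delta_i\le\bar d$. Fix product $i$. The gap between the copies never increases, and their positions never cross.

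While the post-order positions differ, the higher one has not been raised. It therefore exceeds $\underline s$ and falls by at least $\underline d$ per period. This lasts at most $1+(\bar S+|\underline s|)/\underline d$ periods. In at most $1+((\tau+2)\bar d+|\underline s|)/\underline d$ of them is the higher position below $(\tau+2)\bar d$.

The net stock at the end of period $t+\tau_i$ is the post-order position in period $t$ less $\tau_i+1$ demands. If the higher position is at least $(\tau+2)\bar d$, both net stocks are nonnegative and their costs differ by at most $\bar h\delta_i$. Otherwise, and in the first $\tau_i$ periods, they differ by at most $\bar b\delta_i$.

A difference in backup quantities reduces the gap in positions by the same amount. So surcharges contribute at most $c_e\delta_i$ in total. This proves (18), and the values of $L$ and $B$ follow.

*Discretization.* Choose grids of states and actions with $\log N=\widetilde O(m(\tau+1))$. Make them fine enough that (A1) holds and each action $a=(u,p)$ has a grid action $a_0=(u_0,p_0)$ with
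$$|r(x,a,d)-r(x,a_0,d)|+\rho\big(f(x,a,d),f(x,a_0,d)\big)+L\|D_0(p)-D_0(p_0)\|\le B/T$$
for all $x,d$. By (A2), the optimal values for grid actions belong to $\mathcal V$. Induction then shows that allowing all actions raises the $j$-period value by at most $jB/T$.

*No backup supplier.* The firm simulates the system with a backup supplier. It places a backup quantity $e_i\ge\underline d$ as a regular order, and the simulated surcharge covers the extra fixed cost of at most $\bar k$. It defers a quantity $0<e_i<\underline d$ by one period, and the surcharge covers the extra cost of at most $\bar be_i$.

After a deferral, the next simulated position is at most $\underline s-\underline d$. Hence product $i$ either belongs to $I$ or has a backup quantity of at least $\underline d$. The deferred amount joins that order. Real profit is therefore at least simulated profit. A policy that keeps its post-order positions in $[\underline s,\bar S]$ earns the same in both systems. ∎

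### A.2. Proof of Lemma 2

We follow Abbasi-Yadkori et al. (2011). Fix a cell with $n$ observations so far, and let $\Lambda=I+\sum\Phi(p_t)^\top\Phi(p_t)$ and $S=\sum\Phi(p_t)^\top\beta_t$ over those observations. Then $\det\Lambda\le(1+T)^{\mathfrak d}$.

For each vector $v$, the process $\exp\big(\langle v,S\rangle/\sigma-v^\top(\Lambda-I)v/2\big)$ is a supermartingale. Integrate over a standard Gaussian $v$ and apply Ville's inequality. With probability at least $1-1/T$, in all cells and at all times,
$$\|S\|_{\Lambda^{-1}}^2\le\sigma^2\big(\mathfrak d\ln(1+T)+2\ln(JT)\big).$$

In the $\Lambda$-norm error of the ridge estimate, regularization adds at most $\sigma$ and approximation error adds at most $\chi\sqrt n$. Project the estimate in the $\Lambda$-norm onto the ball of radius $\sigma$, and round it to Euclidean accuracy $\sigma/\sqrt{1+T}$. The result $\tilde\theta$ satisfies
$$\|\tilde\theta-\theta\|_\Lambda\le\varrho(n):=\sigma\Big(2+\sqrt{\mathfrak d\ln(1+T)+2\ln(JT)}\Big)+\chi\sqrt n .$$

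Round the entries of $\Lambda$ to the nearest multiples of $1/\mathfrak d$. This gives $\tilde\Lambda$ with $\Lambda/2\preceq\tilde\Lambda\preceq3\Lambda/2$. The band
$$\widehat D(p)=\Phi(p)\tilde\theta,\qquad\Delta(p)=2\varrho(n)\,\|\Phi(p)\tilde\Lambda^{-1/2}\|+\chi$$
is then valid on the cell. Counting the triples $(\tilde\theta,\tilde\Lambda,n)$ over all cells gives $M=\widetilde O(J\mathfrak d^2)$.

Refresh a cell's band only when its determinant has doubled. This gives $K=\widetilde O(J\mathfrak d)$. The current matrix $\Lambda_t$ is then at most twice the matrix of the last refresh. So in a cell visited $T'$ times in total,
$$\Delta_t(p_t)\le4\varrho(T')w_t+\chi,\qquad w_t=\|\Phi(p_t)\Lambda_t^{-1/2}\|\le1 .$$
Each visit multiplies the determinant by at least $1+w_t^2$, so $\sum w_t^2\le2\mathfrak d\ln(1+T)$ within the cell. The Cauchy–Schwarz inequality, within and then across cells, gives the stated $\Gamma$. ∎
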